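# A Counting Proof of Generalized Sensitivity Results for Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stechlinski, Khan, and Barton showed that, near a KKT point of a parametric inequality-constrained nonlinear program with $C^2$ data, the primal and dual solutions are locally unique and piecewise differentiable, and their lexicographic directional derivatives are the unique solution of a nonsmooth equation system. The hypothesis is complete coherent orientation of the minimum-function form of the KKT system, which holds under the linear independence constraint qualification and strong second-order sufficiency. This article gives a short proof under the same hypotheses. It uses no nonsmooth implicit function theorem, no degree theory, and no existence theorem for linear complementarity problems. The classical implicit function theorem is applied to every choice of active set, and the pigeonhole principle shows that one of the resulting smooth branches solves the KKT system. Applying this result repeatedly to linearized systems yields the lexicographic derivatives. As in the original proof, the objective value is taken along the local solution.

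**Key words.** parametric optimization, nonsmooth KKT systems, lexicographic directional derivatives, implicit functions, unique sink orientations

**AMS subject classifications.** 49J52, 90C31, 90C33

## 1. Introduction

In the sensitivity theory of Fiacco and McCormick [2], strict complementarity fixes the active set of a parametric nonlinear program (NLP), so the KKT conditions are locally a smooth equation system. Stechlinski, Khan, and Barton [19, Theorems 5.1 and 5.5] allowed the active set to change. For $C^2$ data, they characterized the lexicographic directional (LD-) derivatives of the local primal and dual solutions whenever the KKT system is completely coherently oriented. They also showed that the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition (SSOSC) imply this property. This article gives an elementary proof of both theorems.

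The proof in [19] combines the piecewise smooth implicit function theorem of Ralph and Scholtes [14], an implicit function theorem for LD-derivatives [7], and a determinant identity from [17]. Other known routes to a local solution also rest on a substantial existence result. Kojima [8] used degree theory. Robinson [15] combined a contraction argument for generalized equations with the unique solvability of P-matrix linear complementarity problems (LCPs) [16]. Jongen, Klatte, and Tammer [5] worked with Clarke's generalized Jacobian. Derivatives then require a further argument: under LICQ and SSOSC, a quadratic program gives the directional derivative [4], and a sequence of such programs gives the LD-derivative [18]. A recent survey is [11].

Here existence is obtained by counting. Each guess of the active set gives a smooth system, and hence a smooth solution branch. At a fixed parameter value, each guess is assigned the set of indices at which it is wrong. A sign condition, equivalent to complete coherent orientation, makes this assignment injective. Since it maps a finite set to itself, it is also surjective, so some guess is wrong nowhere. The same sign condition gives uniqueness and Lipschitz continuity. It is also inherited by linearizations, which gives the LD-derivatives by induction.

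Several ingredients have earlier sources. The counting device comes from pivoting theory for LCPs. It is the bijectivity of the outmap of a unique sink orientation, developed by Stickney and Watson [20] and Szabó and Welzl [21], and ties are broken as in Borzechowski and Weber [1]. The sign condition is a form of the row $\mathcal W$-property [22, 23], which extends the sign characterization of P-matrices in [3]. Active-set branches are commonly used to prove piecewise smoothness once a continuous solution is known to exist [13]. The columnwise structure of the sensitivity system appears in [7, 18, 19]. The contribution here is to run the count directly on the nonlinear branches, which appears to be new, and to derive the full results of [19] named above from it.

Section 2 collects definitions and the classical results used. Section 3 constructs the implicit function of a system of minima, and section 4 computes its LD-derivatives. Section 5 treats NLPs, and explains why the objective-value function must be read locally. Section 6 concludes.

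## 2. Background material

Vertical stacking of vectors or matrices is written $(M,Y)$, and horizontal concatenation is written $[W\ \ w]$. For a matrix $H$, the $i$th row is $H_i$, the rows indexed by a set $\mathcal A$ form $H_{\mathcal A}$, the $j$th column is $h_{(j)}$, and the first $j$ columns form $H_{(j)}$, which is empty if $j=0$. Jacobians are denoted by $\mathrm J$. The product $u\odot v$, the minimum $\min(u,v)$, and inequalities between vectors are componentwise. The symmetric difference of sets is $I\triangle K$.

### 2.1. Generalized derivatives and coherent orientation

A function is *piecewise differentiable* ($PC^1$) [17] if it is continuous and, locally, its value at each point agrees with that of one of finitely many $C^1$ functions. The *B-subdifferential* $\partial^{\mathrm B}\Theta(z^0)$ consists of all limits of $\mathrm J\Theta(z)$ as $z\to z^0$ through points of differentiability.

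Let $\Theta(p,y)\in\mathbb R^\ell$ be $PC^1$ near $z^0=(p^0,y^0)\in\mathbb R^q\times\mathbb R^\ell$. Let $\Lambda_y\Theta(z^0)$ be the set of $\ell\times\ell$ matrices whose $i$th row, for each $i$, is the $y$-part of the $i$th row of some element of $\partial^{\mathrm B}\Theta(z^0)$. Then $\Theta$ is *completely coherently oriented* with respect to $y$ at $z^0$ if the determinants of these matrices are all positive or all negative. In [14, 19] the rows are drawn from the Jacobians at $z^0$ of the essentially active selection functions. The definition is the same, because those Jacobians are exactly the elements of $\partial^{\mathrm B}\Theta(z^0)$ [12, Lemma 2].

### 2.2. Lexicographic differentiation

Let $r$ be Lipschitz near $p^0\in\mathbb R^q$, and write $r'(p^0;d)$ for its one-sided directional derivative. Given $M\in\mathbb R^{q\times k}$, set

$$
r^{(0)}(d)\equiv r'(p^0;d),\qquad r^{(j)}(d)\equiv[r^{(j-1)}]'(m_{(j)};d),\quad j=1,\dots,k.
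$$

The function $r$ is *L-smooth* at $p^0$ if these functions exist on $\mathbb R^q$ for all $k$ and $M$ [9]. Its *LD-derivative* [6] is then

$$
r'(p^0;M)\equiv\big[\,r^{(0)}(m_{(1)})\ \ \cdots\ \ r^{(k-1)}(m_{(k)})\,\big].
$$

For square nonsingular $M$, the *L-derivative* $\mathrm J_{\mathrm L}r(p^0;M)$ is the Jacobian of $r^{(q)}$, whose linearity is verified directly below in the cases needed.

Of two distinct row vectors, the *lexicographically smaller* is the one with the smaller entry in the first position where they differ. The matrix $\operatorname{LMmin}(G,H)$ has as its $i$th row the lexicographic minimum of $G_i$ and $H_i$.

### 2.3. Classical results

The proofs use three textbook results.

- **(C1)** If $F$ is $C^1$ near $(p^0,y^0)$, $F(p^0,y^0)=0$, and $\mathrm J_yF(p^0,y^0)$ is nonsingular, then near $p^0$ there is a $C^1$ function $r$ with $r(p^0)=y^0$ and $F(p,r(p))=0$.
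- **(C2)** A local minimizer of a $C^1$ NLP at which LICQ holds has a KKT multiplier [10, Theorem 12.1].
- **(C3)** A KKT point of a $C^2$ NLP at which SSOSC holds is a strict local minimizer [10, Theorem 12.6].

LICQ and SSOSC are recalled in section 5. Results (C2) and (C3) are needed only to identify the KKT solution as a minimizer.

## 3. Implicit functions of minimum systems: Existence by counting

Let $a$ and $b$ be $\mathbb R^\ell$-valued and $C^1$ near $z^0=(p^0,y^0)\in\mathbb R^q\times\mathbb R^\ell$, and suppose that

$$
\Theta\equiv\min(a,b)
$$

vanishes at $z^0$. A smooth equation is included as a row with $a_i=b_i$.

To *reduce* the pair $(a,b)$ at a point, take each row in which $a_i$ and $b_i$ have different values there, and overwrite the function having the larger value with the other function. This does not change $\Theta$ near that point. In this section and the next, $(a,b)$ denotes the pair reduced at $z^0$, so that $a(z^0)=b(z^0)=0$. Put

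$$
A\equiv\mathrm Ja(z^0),\qquad B\equiv\mathrm Jb(z^0),
$$

and let $\hat A$ and $\hat B$ consist of their last $\ell$ columns.

**Definition 3.1.** The zero $z^0$ is *regular* if, for $v\in\mathbb R^\ell$,

$$
\hat Av\odot\hat Bv\le0\quad\Longrightarrow\quad v=0. \tag{1}
$$

This condition is suited to minima because, for real numbers,

$$
\min(s,t)=\min(s',t')=0\quad\Longrightarrow\quad(s-s')(t-t')=-st'-s't\le0. \tag{2}
$$

In particular, (1) and (2) show that for each $d\in\mathbb R^q$ the linearized system

$$
\min\big(A(d,v),\,B(d,v)\big)=0 \tag{3}
$$

has at most one solution $v$.

**Lemma 3.2.** *The zero $z^0$ is regular if and only if $\Theta$ is completely coherently oriented with respect to $y$ at $z^0$.*

*Proof.* For $\theta\in[0,1]^\ell$, let $C(\theta)$ have rows $\theta_i\hat A_i+(1-\theta_i)\hat B_i$. Two real numbers have a nonpositive product exactly when some convex combination of them is zero. Hence (1) says that $\det C(\theta)$ never vanishes on the cube $[0,1]^\ell$. This determinant is affine in each $\theta_i$, so its range is the convex hull of its values at the vertices. Thus (1) holds exactly when the vertex values share a nonzero sign.

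It remains to check that the vertex matrices form $\Lambda_y\Theta(z^0)$. The function $\Theta$ is $C^1$ off the boundaries of the closed sets $\{a_i=b_i\}$, and so on a dense set. If $\Theta$ is differentiable at $z$ and $\Theta_i(z)=a_i(z)$, then $z$ minimizes $a_i-\Theta_i$, so $\mathrm J\Theta_i(z)=\mathrm Ja_i(z)$. The same holds for $b_i$. These Jacobians are bounded near $z^0$, so $\partial^{\mathrm B}\Theta(z^0)$ is nonempty, and the $i$th row of each element is $A_i$ or $B_i$. If $A_i\ne B_i$, both rows occur, since $z^0$ can be approached from each of the open sets $\{a_i<b_i\}$ and $\{a_i>b_i\}$. ∎

Condition (1) passes from the derivatives to the functions themselves.

**Lemma 3.3.** *If $z^0$ is regular, there are a neighborhood $Z$ of $z^0$ and $c>0$ such that, for all $z=(p,y)$ and $z'=(p',y')$ in $Z$,*

$$
\big(a(z)-a(z')\big)\odot\big(b(z)-b(z')\big)\le0\quad\Longrightarrow\quad\|y-y'\|\le c\,\|p-p'\|. \tag{4}
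$$

*Proof.* Otherwise there are sequences $z_\nu,z'_\nu\to z^0$ that satisfy the premise of (4) and have $t_\nu\equiv\|y_\nu-y'_\nu\|>\nu\|p_\nu-p'_\nu\|$. Along a subsequence, $(z_\nu-z'_\nu)/t_\nu\to(0,v)$ with $\|v\|=1$. Since $a$ is $C^1$,

$$
a(z_\nu)-a(z'_\nu)=A(z_\nu-z'_\nu)+o(t_\nu),
$$

and similarly for $b$. Dividing the premise by $t_\nu^2$ and taking limits gives $\hat Av\odot\hat Bv\le0$, contrary to (1). ∎

**Theorem 3.4.** *Let $z^0$ be regular. There are open neighborhoods $N_p$ of $p^0$ and $N_y$ of $y^0$, and a Lipschitz $PC^1$ function $r:N_p\to N_y$, such that $r(p)$ is the only zero of $\Theta(p,\cdot)$ in $N_y$ for each $p\in N_p$. For every $d$, the derivative $r'(p^0;d)$ exists and is the unique solution $v$ of (3).*

*Proof.* Choose $N_p\times N_y\subset Z$ so small that the reduction does not change $\Theta$ there.

*Branches.* For each $I\subset\{1,\dots,\ell\}$, consider the smooth system

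$$
a_i(p,y)=0\quad(i\in I),\qquad b_i(p,y)=0\quad(i\notin I).
$$

Any $v$ in the kernel of its $y$-Jacobian at $z^0$ satisfies $\hat Av\odot\hat Bv=0$, and so is zero. By (C1), after shrinking $N_p$, each of these finitely many systems has a $C^1$ solution $r_I:N_p\to N_y$ with $r_I(p^0)=y^0$.

*Existence.* Fix $p\in N_p$, and define

$$
z_I\equiv(p,r_I(p)),\qquad T_I\equiv\{i:a_i(z_I)\le b_i(z_I)\},\qquad\sigma(I)\equiv I\triangle T_I .
$$

To see that $\sigma$ is injective, suppose that $\sigma(I)=\sigma(K)$, that is, $I\triangle K=T_I\triangle T_K$. Consider the products

$$
\pi_i\equiv\big(a_i(z_I)-a_i(z_K)\big)\big(b_i(z_I)-b_i(z_K)\big).
$$

- If $i\notin I\triangle K$, both branches satisfy the same $i$th equation, so $\pi_i=0$.
- If $i\in I\setminus K$, then $a_i(z_I)=0=b_i(z_K)$, so $\pi_i=-a_i(z_K)\,b_i(z_I)$. Here $i\in T_I$ means $b_i(z_I)\ge0$, and $i\notin T_K$ means $a_i(z_K)>0$. Since $i\in T_I\triangle T_K$, these two inequalities are both true or both false. Either way, $\pi_i\le0$.
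- The case $i\in K\setminus I$ is symmetric.

Lemma 3.3 now gives $z_I=z_K$. Hence $T_I=T_K$, and so $I=K$.

An injective map of a finite set into itself is surjective. Therefore $\sigma(I)=\emptyset$, that is, $I=T_I$, for some $I$. For this $I$, the value $\Theta_i(z_I)$ equals $a_i(z_I)=0$ if $i\in I$, and equals $b_i(z_I)=0$ otherwise. Thus $\Theta(z_I)=0$.

*Uniqueness and continuity.* By (2), any two zeros of $\Theta$ in $N_p\times N_y$ satisfy the premise of (4). The zero $r(p)$ just found is therefore unique in $N_y$ and Lipschitz in $p$. It always equals one of the $r_I(p)$, so $r$ is $PC^1$.

*Directional derivative.* Every sequence $t_\nu\downarrow0$ has a subsequence along which $r(p^0+t_\nu d)=r_I(p^0+t_\nu d)$ for one fixed $I$. Along it,

$$
\big(r(p^0+t_\nu d)-y^0\big)/t_\nu\to v\equiv\mathrm Jr_I(p^0)\,d.
$$

Dividing $\Theta(p^0+t_\nu d,\,r(p^0+t_\nu d))=0$ by $t_\nu$ and taking limits shows that $v$ solves (3). Since (3) has at most one solution, $v$ does not depend on the sequence, and so $r'(p^0;d)=v$. ∎

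## 4. LD-derivatives of the implicit function

The linearized system (3) is again a system of minima of $C^1$ functions, so Theorem 3.4 can be applied to it in turn. The following notation records the successive reductions.

Let $W$ be a matrix with $q+\ell$ rows and possibly no columns. In each row $i$ with $A_iW\ne B_iW$, take whichever of $A_i$ and $B_i$ has the lexicographically larger product with $W$, and overwrite it with the other. Call the resulting pair $(A^W,B^W)$, and set

$$
\Theta_W(w)\equiv\min(A^Ww,\,B^Ww).
$$

When $W$ is empty, $\Theta_W(d,v)=0$ is the system (3).

**Lemma 4.1.** *Let $z^0$ be regular. For every $W$ and every $w\in\mathbb R^{q+\ell}$, the following hold.*

(i) *The pair $(A^W,B^W)$ satisfies (1). Hence $\Theta_W(d,\cdot)$ has at most one zero for each $d$.*

(ii) *Reducing the linear pair $(A^W,B^W)$ at $w$ gives $(A^{[W\ w]},B^{[W\ w]})$.*

(iii) $\operatorname{LMmin}\big(A[W\ \ w],\,B[W\ \ w]\big)=\big[\operatorname{LMmin}(AW,BW)\ \ \ \Theta_W(w)\big]$.

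*Proof.* In an overwritten row, the inequality in (1) says that $(\hat A_iv)^2\le0$ or that $(\hat B_iv)^2\le0$. Either implies the original inequality $(\hat A_iv)(\hat B_iv)\le0$. This proves the first part of (i), and the second follows from (2).

If $A_iW\ne B_iW$, appending a column does not change their lexicographic order. If $A_iW=B_iW$, the order after appending $w$ is that of $A_iw$ and $B_iw$. This proves (ii) and (iii), row by row. ∎

**Theorem 4.2.** *Let $z^0$ be regular, and let $r$ be as in Theorem 3.4. Then $r$ is L-smooth at $p^0$. For every $k$ and $M\in\mathbb R^{q\times k}$, the LD-derivative $r'(p^0;M)$ is the unique solution $Y\in\mathbb R^{\ell\times k}$ of*

$$
\operatorname{LMmin}\big(A(M,Y),\,B(M,Y)\big)=0. \tag{5}
$$

*If $M$ is square and nonsingular, then $r^{(q)}(d)=YM^{-1}d$, so that $\mathrm J_{\mathrm L}r(p^0;M)=YM^{-1}$.*

*Proof.* It is shown by induction on $j=0,\dots,k$ that $r^{(j)}$ exists and satisfies

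$$
\Theta_{W_{(j)}}\big(d,r^{(j)}(d)\big)=0\quad\text{for all }d, \tag{6}
$$

where $W_{(j)}$ has the columns $w_{(i)}\equiv(m_{(i)},r^{(i-1)}(m_{(i)}))$, $i=1,\dots,j$.

The case $j=0$ is Theorem 3.4. Suppose that the claim holds for $j-1$. Then $w_{(j)}$ is a zero of $\Theta_{W_{(j-1)}}$, and it is regular by Lemma 4.1(i) and (ii). Apply Theorem 3.4 at this zero. By Lemma 4.1(i), the resulting implicit function coincides with $r^{(j-1)}$ near $m_{(j)}$. Hence $r^{(j)}(d)=[r^{(j-1)}]'(m_{(j)};d)$ exists and solves the corresponding linearized system, which is (6) by Lemma 4.1(ii). This completes the induction and proves L-smoothness.

By Lemma 4.1(iii), a matrix $Y$ solves (5) exactly when

$$
\Theta_{(M_{(j-1)},Y_{(j-1)})}\big(m_{(j)},y_{(j)}\big)=0,\qquad j=1,\dots,k.
$$

Taken in order, these equations hold exactly when $y_{(j)}=r^{(j-1)}(m_{(j)})$ for each $j$, by (6) and Lemma 4.1(i). That is, they hold exactly when $Y=r'(p^0;M)$.

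Finally, let $M$ be square and nonsingular, and put $W\equiv(M,Y)$ for this $Y$. By construction, $A^WW=B^WW=\operatorname{LMmin}(AW,BW)=0$. Thus $\Theta_W$ vanishes at $WM^{-1}d=(d,YM^{-1}d)$. Comparison with (6) for $j=q$ gives $r^{(q)}(d)=YM^{-1}d$. ∎

*Remark* 4.3. A mixed complementarity system $h=0$, $\min(u,v)=0$ with $C^1$ data corresponds to $a=(h,u)$ and $b=(h,v)$. Lemma 3.2 and Theorems 3.4 and 4.2 therefore also prove [19, Theorem 4.3].

## 5. Lexicographic derivatives of primal and dual solutions

Let $D_p\subset\mathbb R^q$ and $D_x\subset\mathbb R^n$ be open, and let $f:D_p\times D_x\to\mathbb R$ and $g:D_p\times D_x\to\mathbb R^m$. Consider

$$
\min_{x\in D_x}\ f(p,x)\quad\text{s.t.}\quad g(p,x)\le0. \tag{7}
$$

With $L\equiv f+\mu^{\mathrm T}g$, the KKT points of (7) are the zeros of

$$
\Phi(p,x,\mu)\equiv\big(\nabla_xL(p,x,\mu),\ \min(-g(p,x),\mu)\big).
$$

Throughout this section, $z^0=(p^0,x^0,\mu^0)$ is a KKT point, and $f$ and $g$ are $C^2$ near $(p^0,x^0)$. Derivatives written without arguments are evaluated at this point. The constraint indices are partitioned into

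$$
\mathcal A^+\equiv\{i:\mu_i^0>0\},\qquad
\mathcal A^0\equiv\{i:\mu_i^0=0=g_i(p^0,x^0)\},\qquad
\mathcal A^-\equiv\{i:g_i(p^0,x^0)<0\},
$$

and the active set is $\mathcal A\equiv\mathcal A^+\cup\mathcal A^0$.

In the notation of section 3, $y=(x,\mu)$ and $\Phi=\min\big((\nabla_xL,-g),(\nabla_xL,\mu)\big)$. After reduction at $z^0$, the pairs $(a_i,b_i)$ are as follows.

| Row | $a_i$ | $b_i$ |
|---|---|---|
| stationarity | $\partial L/\partial x_i$ | $\partial L/\partial x_i$ |
| constraint $i\in\mathcal A^+$ | $-g_i$ | $-g_i$ |
| constraint $i\in\mathcal A^-$ | $\mu_i$ | $\mu_i$ |
| constraint $i\in\mathcal A^0$ | $-g_i$ | $\mu_i$ |

The next result contains [19, Theorem 5.1].

**Theorem 5.1.** *Suppose that $\Phi$ is completely coherently oriented with respect to $(x,\mu)$ at $z^0$. Then the following hold.*

(i) *There are neighborhoods $N_p$ of $p^0$ and $N_y$ of $(x^0,\mu^0)$, and a Lipschitz $PC^1$ function $(\tilde x,\tilde\mu):N_p\to N_y$, such that $(\tilde x(p),\tilde\mu(p))$ is the only zero of $\Phi(p,\cdot)$ in $N_y$ for each $p\in N_p$.*

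(ii) *The functions $\tilde x$ and $\tilde\mu$ are L-smooth at $p^0$. For every $k$ and $P\in\mathbb R^{q\times k}$, the pair $(\tilde x'(p^0;P),\tilde\mu'(p^0;P))$ is the unique solution $(X,U)$ of*

$$
\begin{aligned}
\nabla^2_{xx}L\,X+(\mathrm J_xg_{\mathcal A})^{\mathrm T}U_{\mathcal A}&=-\nabla^2_{xp}L\,P,\\
-\mathrm J_xg_{\mathcal A^+}X&=\mathrm J_pg_{\mathcal A^+}P,\\
U_{\mathcal A^-}&=0,\\
\operatorname{LMmin}\big(-\mathrm J_pg_{\mathcal A^0}P-\mathrm J_xg_{\mathcal A^0}X,\ U_{\mathcal A^0}\big)&=0.
\end{aligned} \tag{8}
$$

(iii) *The objective value $\phi(p)\equiv f(p,\tilde x(p))$ is $PC^1$ on $N_p$ and L-smooth at $p^0$, with*

$$
\phi'(p^0;P)=\mathrm J_pf\,P+\mathrm J_xf\,X. \tag{9}
$$

(iv) *If $P$ is square and nonsingular, the L-derivatives of $\tilde x$, $\tilde\mu$, and $\phi$ at $p^0$ in the directions $P$ are the unique solutions $X_{\mathrm L}$, $U_{\mathrm L}$, and $\zeta$ of*

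$$
X_{\mathrm L}P=X,\qquad U_{\mathrm L}P=U,\qquad\zeta P=\mathrm J_pf\,P+\mathrm J_xf\,X.
$$

*Proof.* The zero $z^0$ is regular by Lemma 3.2, so Theorem 3.4 gives (i). For the four kinds of rows in the table, (5) reads as the four lines of (8), once $U_{\mathcal A^-}=0$ is substituted in the first. Theorem 4.2 thus gives (ii), and (iv) for $\tilde x$ and $\tilde\mu$.

The function $\phi$ is locally Lipschitz, and is a selection of the $C^1$ functions obtained by evaluating $f$ along the branches $r_I$. Since $f$ is differentiable,

$$
\phi^{(j)}(d)=\mathrm J_pf\,d+\mathrm J_xf\,\tilde x^{(j)}(d)
$$

holds for $j=0$. Taking directional derivatives of this identity gives it for every $j$. This proves (iii), and the case $j=q$ proves (iv) for $\phi$. ∎

LICQ holds at $(p^0,x^0)$ if $\mathrm J_xg_{\mathcal A}$ has full row rank. SSOSC holds at $z^0$ if $\xi^{\mathrm T}\nabla^2_{xx}L\,\xi>0$ for every $\xi\ne0$ with $\mathrm J_xg_{\mathcal A^+}\xi=0$. These conditions give (1) without any determinant calculation.

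**Lemma 5.2.** *If LICQ and SSOSC hold, then $z^0$ is a regular zero of $\Phi$.*

*Proof.* Let $v=(\xi,\eta)$ satisfy the premise of (1). By the table,

$$
\nabla^2_{xx}L\,\xi+(\mathrm J_xg)^{\mathrm T}\eta=0,\qquad
\mathrm J_xg_{\mathcal A^+}\xi=0,\qquad
\eta_{\mathcal A^-}=0,\qquad
\eta_i\,\mathrm J_xg_i\,\xi\ge0\quad(i\in\mathcal A^0).
$$

Hence $\xi^{\mathrm T}\nabla^2_{xx}L\,\xi=-\sum_i\eta_i\,\mathrm J_xg_i\,\xi\le0$, and SSOSC forces $\xi=0$. Then $(\mathrm J_xg_{\mathcal A})^{\mathrm T}\eta_{\mathcal A}=0$, and LICQ forces $\eta=0$. ∎

The next result contains [19, Theorem 5.5].

**Theorem 5.3.** *If LICQ and SSOSC hold, then all conclusions of Theorem 5.1 hold. Moreover, there is an open ball $D$ centered at $x^0$ such that, after shrinking $N_p$, the following hold for each $p\in N_p$.*

(i) *The point $\tilde x(p)$ is the only local minimizer of (7) in $D$.*

(ii) *It is the unique minimizer of $f(p,\cdot)$ over the feasible points of $D$.*

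*In particular, $\tilde x(p)$ is an isolated strict local minimizer, and $\phi(p)$ is the optimal value of (7) with $D_x$ replaced by $D$.*

*Proof.* The first assertion follows from Lemmas 5.2 and 3.2.

For $(p,x)$ near $(p^0,x^0)$, the constraints in $\mathcal A^-$ are inactive and $G\equiv\mathrm J_xg_{\mathcal A}(p,x)$ has full row rank. If such an $x$ is a local minimizer of (7), then (C2) provides a multiplier $\mu$. It necessarily satisfies

$$
\mu_{\mathcal A^-}=0,\qquad\mu_{\mathcal A}=-(GG^{\mathrm T})^{-1}G\,\nabla_xf(p,x).
$$

The last expression is continuous in $(p,x)$ and equals $\mu^0_{\mathcal A}$ at $(p^0,x^0)$. So if $D$ and $N_p$ are small enough, any local minimizer $x\in D$ for $p\in N_p$ has $(x,\mu)\in N_y$, and hence equals $\tilde x(p)$.

By (C3), $D$ can also be taken so small that $\operatorname{cl}D\subset D_x$ and, for $p=p^0$, the point $x^0$ is the unique minimizer over the feasible points of $\operatorname{cl}D$. For $p$ near $p^0$, the point $\tilde x(p)\in D$ is feasible, so minimizers over the feasible points of $\operatorname{cl}D$ exist by compactness.

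Suppose that such minimizers lay on the boundary of $D$ for a sequence $p_\nu\to p^0$. A cluster point $\bar x\ne x^0$ of them would be feasible for $p^0$ and would satisfy

$$
f(p^0,\bar x)\le\lim_\nu f(p_\nu,\tilde x(p_\nu))=f(p^0,x^0),
$$

a contradiction. Thus, for $p$ near $p^0$, all these minimizers lie in $D$. They are then local minimizers of (7), and so equal $\tilde x(p)$. This proves (i) and (ii). ∎

*Remark* 5.4. Every L-derivative of a $PC^1$ function belongs to its B-subdifferential [6]. As in [19], this general fact shows that $X_{\mathrm L}$, $U_{\mathrm L}$, and $\zeta$ are B-subdifferential elements. It is not used in the proofs above.

In [19], $\phi$ is introduced as the minimum over all of $D_x$, while the proofs use $\phi(p)=f(p,\tilde x(p))$. The latter reading, adopted here, is necessary.

*Example* 5.5. Let $D_x=\mathbb R$, $f(p,x)=(x^2-1)^2+px$, and $g(p,x)=x-2$. LICQ and SSOSC hold at $z^0=(0,1,0)$, and (9) gives $\phi'(0;1)=1$. The global minimum is $0$ at $p=0$ and is at most $f(p,-1)=-p$ for $p>0$, so it does not satisfy (9). Theorem 5.3 shows that, under LICQ and SSOSC, the two readings agree once $D_x$ is replaced by a small ball.

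## 6. Conclusions

The sensitivity theorems of [19] for $C^2$ inequality-constrained NLPs have been proved under their original hypotheses: complete coherent orientation, or LICQ with SSOSC. Both hypotheses enter the sensitivity analysis only through the sign condition (1). Existence follows from the classical implicit function theorem and a count of active sets, and the LD-derivatives follow by applying the same result to successive linearizations.

The count is a proof device, and no efficiency claim is made for it. It also relies on the form of the minimum function, so the results of [19] on general L-smooth equations and other complementarity functions are not addressed.
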